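# The Length of Proofs in the Logic of Upper Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Pucella proved their axiomatization of upper probability complete by an argument that bounds neither the length of proofs nor the size of the set covers in its main axiom. We show that every valid formula of length $L$ has a proof with $2^{O(L)}$ lines and $2^{O(L\log L)}$ symbols, and that both worst-case bounds are optimal up to the constant in the exponent. (The axioms are taken as originally written, and a coefficient or primitive proposition counts as one symbol.) The lower bound on lines persists if all valid linear inequalities are added as axioms. We also show that the cover size needed on $s$ states is, up to a factor quasi-polynomial in $s$, the largest determinant of an $s\times s$ zero-one matrix.

## 1 INTRODUCTION

An agent who cannot settle on one probability measure may still be able to bound the probabilities of events from above. Such bounds interact in ways that are not always apparent. Suppose that three horses run a race, and that for each pair of horses a forecaster gives probability at most .6 to the winner being in that pair. Any two of these claims are compatible. All three are not, since the pairs cover every outcome twice, so their probabilities must add up to 2.

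Anger and Lembcke [1985] showed that covering arguments of this kind characterize upper probabilities. Halpern and Pucella [2001] used them to give a sound and complete axiomatization $\mathbf{AX}^{up}$ of upper probability, in the language of Fagin, Halpern, and Megiddo [1990]. The key step is that, on $s$ states, covers up to some finite size $B_s$ suffice. Their Ramsey-theoretic argument gives no bound on $B_s$. Moreover, the proof they construct for a formula with $N$ primitive propositions mentions $2^{2^N}$ events.

In this paper, we strengthen the completeness theorem by determining what a proof costs. We show that a valid formula of length $L$ has a proof with $2^{O(L)}$ lines and $2^{O(L\log L)}$ symbols that mentions only the formula's own events, *true*, and *false*. Conversely, some valid formulas need $2^{\Omega(L)}$ lines, and some need $2^{\Omega(L\log L)}$ symbols, whatever events the proof introduces. The bound on lines holds even if every valid linear inequality is an axiom. The bound on symbols uses the fact that the covering axiom lists repeated events separately. Finally, if $B_s$ is chosen as small as possible and $D_s$ is the largest determinant of an $s\times s$ zero-one matrix, then

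$$D_s\,2^{-O(\log^2 s\,\log\log s)}\le B_s\le sD_s .$$

In particular, $B_s=(\sqrt s/2)^s\,2^{o(s)}$.

The upper bounds use standard polyhedral arguments, and the work lies in the lower bounds. It is not enough to exhibit large covers, or many covers, since their inequalities might follow from a few small covers involving other events. We construct covers for which no such detour exists.

Finite systems of constraints for upper probabilities are discussed by Walley [1991] and Quaeghebeur [2010]. Studený and Kratochvíl [2022], following Kroupa and Studený [2019], characterize the irredundant constraints combinatorially, in the language of exact games. Savić, Doder, and Ognjanović [2017] obtain strong completeness for related logics using infinitary rules. The closest quantitative result is due to Alon and Vũ [1997], who extend a construction of Håstad [1994] to obtain indecomposable regular multi-hypergraphs on $s$ vertices of degree $s^{(1/2+o(1))s}$. For general $s$, their lower bound is exponentially smaller than $D_s$, and indecomposability does not by itself exclude detours. We know of no earlier bounds on proof length in $\mathbf{AX}^{up}$.

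Section 2 constructs the covers and estimates $B_s$. Section 3 recalls the logic. Section 4 proves completeness with bounds, and Section 5 shows that the bounds are optimal. One matrix construction, needed only for the fine estimates of cover size, is deferred to the appendix.

## 2 CHARACTERIZING UPPER PROBABILITIES BY BOUNDED COVERS

We first fix notation. Let $\Omega$ be a set of $s\ge1$ states, and let $1_X$ be the indicator function of $X\subseteq\Omega$. A function $v:2^\Omega\to\mathbb R$ is *normalized* if $v(\emptyset)=0$ and $v(\Omega)=1$. The normalized functions form an affine space with coordinates $v(X)$, for $\emptyset\ne X\ne\Omega$. An *upper probability* is a function $\mathcal P^*(X)=\sup\{\mu(X):\mu\in\mathcal P\}$, where $\mathcal P$ is a nonempty set of probability measures. We write $\log$ for $\log_2$.

For integers $m\ge1$ and $n,k\ge0$, a multiset $\{\{X_1,\dots,X_m\}\}$ is an *$(n,k)$-cover* of $(X,\Omega)$ if $\sum_i1_{X_i}\ge k+n1_X$. The cover is *exact* if equality holds at every state. Its *size* is $\max(m,n,k)$, and its *slack* is the affine function

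$$F(v)=\sum_{i=1}^m v(X_i)-nv(X)-k .$$

We say that $v$ *satisfies* the cover if $F(v)\ge0$.

**Theorem 2.1:** [Anger and Lembcke 1985; Halpern and Pucella 2001] *A normalized $v:2^\Omega\to[0,1]$ is an upper probability iff it satisfies all covers. It suffices to check covers up to a size that depends only on $s$.*

Let $B_s$ be the least such size. Put $D_0=1$. Bordering a matrix and expanding a determinant along a row give, respectively, the two inequalities

$$D_{s-1}\le D_s\le sD_{s-1}. \tag{1}$$

An upper bound on $B_s$ follows from linear programming. For the logic, we need it for functions that are defined on only some events.

**Proposition 2.2:** *Let $\Omega\in\mathcal A\subseteq2^\Omega$ and $d=\min(s,|\mathcal A|)$. Let $v:\mathcal A\to[0,\infty)$ have $v(\Omega)=1$, and $v(\emptyset)=0$ if $\emptyset\in\mathcal A$. If $v$ satisfies all covers of size at most $dD_d$ whose sets $X,X_1,\dots,X_m$ lie in $\mathcal A$, then $v$ extends to an upper probability.*

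**Proof:** It suffices to find, for each $X\in\mathcal A$, a nonnegative measure $\mu$ with $\mu(Y)\le v(Y)$ for all $Y\in\mathcal A$, with $\mu(\Omega)\ge1$, and with $\mu(X)\ge v(X)$. If there is none, Farkas' lemma gives nonnegative reals $x_Y,k,n$ such that

$$\sum_Yx_Y1_Y-k1_\Omega-n1_X\ge0,\qquad \sum_Yx_Yv(Y)<k+nv(X).$$

The nonnegative solutions of the first condition form a pointed polyhedral cone, so we may choose the solution on an extreme ray.

Suppose that the ray has $t+1$ nonzero coordinates. In these coordinates it is determined by $t$ linearly independent equations, each corresponding to a state. All columns of the system are signed indicators of members of $\mathcal A$, so $t\le d$. By Cramer's rule, we may scale the solution so that its coordinates are integers no larger than $D_t\le D_d$.

Since $v\ge0$, one of $k$ and $n$ is positive. Hence at most $d$ of the $x_Y$ are nonzero, and $m=\sum_Yx_Y\le dD_d$. If $m=0$, then $k=0$ and $X=\emptyset$, contradicting the strict inequality. Thus $v$ violates a cover of size at most $dD_d$. ∎

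We now look for covers that cannot be omitted. A *level relation* $R$ on a finite set $J$ consists of sets $S_1,\dots,S_q\subseteq J$ and nonzero integers $c_1,\dots,c_q$ with greatest common divisor 1, subject to two conditions.

**R1.** The real solutions $x$ of $\sum_ix_i1_{S_i}=0$ are exactly the multiples of $c$.

**R2.** Some assignment of positive weights to the points of $J$ gives all the $S_i$ the same positive weight.

These conditions imply $\sum_ic_i=0$, so $q\ge2$. The *height* of $R$ is $T=\frac12\sum_i|c_i|$.

Add three new states to $J$, and define

$$\Omega=J\cup\{z_+,z_-,z_0\},\qquad A=\Omega\setminus\{z_0\},\qquad
A_i=\begin{cases}S_i\cup\{z_+\}&\text{if }c_i>0,\\ (J\setminus S_i)\cup\{z_-\}&\text{if }c_i<0.\end{cases}$$

Part (c) of the next lemma says that the $A_i$ generate no intermediate events. It is a strong form of the irreducibility condition of Kroupa and Studený [2019].

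**Lemma 2.3:**

*(a) Up to scaling, there is exactly one linear relation among $1_\Omega,1_A,1_{A_1},\dots,1_{A_q}$, namely*

$$\sum_i|c_i|1_{A_i}=T1_A. \tag{2}$$

*(b) Some probability measure $\mu$, positive at every state, has $\mu(A)=2/3$ and $\mu(A_i)=1/3$ for all $i$.*

*(c) If $1_X=\lambda+\sum_ix_i1_{A_i}$ with $\lambda$ real and all $x_i\ge0$, then $X$ is one of $\emptyset,\Omega,A,A_1,\dots,A_q$.*

**Proof:** Write $x^+$ and $x^-$ for the sums of the $x_i$ over the indices with $c_i>0$ and $c_i<0$, respectively.

For (a), consider the equation $\lambda+\sum_ix_i1_{A_i}=\theta1_A$. At the three new states it says that $\lambda=0$ and $x^+=x^-=\theta$. Given this, on $J$ it says that $\sum_i\operatorname{sgn}(c_i)x_i1_{S_i}=0$. Now apply **R1**.

For (b), scale the weights in **R2** so that $J$ has weight $\sigma<1/3$, and let $\tau$ be the weight of each $S_i$. Give $z_+,z_-,z_0$ the weights $1/3-\tau$, $1/3-(\sigma-\tau)$, and $1/3$.

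For (c), evaluation at $z_0$ gives $\lambda\in\{0,1\}$. If $\lambda=1$, then $x=0$ and $X=\Omega$. If $\lambda=0$, then $X\subseteq A$ and $x^+,x^-\in\{0,1\}$. If both sums are 0, then $X=\emptyset$. If exactly one is 1, then $1_X$ is a convex combination of the zero-one vectors $1_{A_i}$, so it equals one of them. If both are 1, then $\mu(X)=2/3=\mu(A)$, and positivity of $\mu$ gives $X=A$. ∎

By (a), the $A_i$ are distinct. Identity (2) is a $(T,0)$-cover of $(A,\Omega)$, with slack

$$F_R(v)=\sum_i|c_i|v(A_i)-Tv(A).$$

Suppose that the slack of some cover is $\kappa F_R$, with $\kappa\ne0$. In a slack, at most one coordinate has a negative coefficient, so $\kappa>0$. The coefficients are integers, so $\kappa$ is an integer. Therefore

$$\text{a cover whose slack is a nonzero multiple of }F_R\text{ has }m\ge2T. \tag{3}$$

The next proposition is the source of all our lower bounds. It shows that no finite list of other valid linear inequalities can do the work of $F_R\ge0$.

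**Proposition 2.4:** *Let $R$ be a level relation, and let $\mathcal S$ be a finite set of affine functions that are nonnegative at all upper probabilities on $\Omega$. There is a normalized $v:2^\Omega\to[0,1]$, with $v(A_i)=1/3$ for all $i$ and $v(A)>2/3$, such that every $F\in\mathcal S$ with $F(v)<0$ is a positive multiple of $F_R$.*

**Proof:** For $y\in\mathbb R^\Omega$, write $y(X)=\sum_{\omega\in X}y_\omega$. Let $W=\{y:y(\Omega)=0\}$, and let

$$O=\{y\in W:\|y\|_2<1\text{ and }y(A_i)<0\text{ for all }i\}.$$

This set is open in $W$. It is nonempty, because we can make $y$ negative on $A$ and compensate at $z_0$. Define

$$g_X(y)=\max(y(X),0),\qquad h(X)=\|g_X\|,$$

where the norm is that of $L^2(O)$ for Lebesgue measure on $W$.

The function $h$ vanishes at $\emptyset,\Omega,A,A_1,\dots,A_q$. It vanishes nowhere else. Indeed, if $h(X)=0$, then by continuity and scaling, $y(X)\le0$ for every $y\in W$ with all $y(A_i)\le0$. By Farkas' lemma, $1_X$ then has the form in Lemma 2.3(c).

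Consider an exact cover $\sum_i1_{X_i}=k+n1_X$. On $W$ we have $ny(X)=\sum_iy(X_i)$. Hence $0\le ng_X\le\sum_ig_{X_i}$, and

$$nh(X)\le\Big\|\sum_ig_{X_i}\Big\|\le\sum_ih(X_i). \tag{4}$$

We claim that if equality holds throughout (4), then the slack of the cover is a nonnegative multiple of $F_R$.

Suppose first that some $h(X_i)$ is positive, say $h(X_1)$. Equality on the left gives $ng_X=\sum_ig_{X_i}$ on $O$. So all the $y(X_i)$ are nonnegative on the nonempty open subset of $O$ where $y(X_1)>0$. Equality on the right gives $g_{X_i}=\kappa_ig_{X_1}$ with $\kappa_i\ge0$. Thus $y(X_i)=\kappa_iy(X_1)$ on that open set, and hence on all of $W$. This means that $1_{X_i}-\kappa_i1_{X_1}$ is constant, so $X_i\in\{\emptyset,\Omega,X_1\}$. Exactness now forces $X=X_1$, with $n$ copies of $X_1$ and $k$ copies of $\Omega$ in the cover. The slack is identically zero.

Suppose instead that all $h(X_i)$ vanish. Then every $X_i$, and also $X$ if $n>0$, is among $\emptyset,\Omega,A,A_1,\dots,A_q$. By Lemma 2.3(a), the slack is a multiple of $F_R$. As observed before (3), the multiple cannot be negative. This proves the claim.

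Now let $u=\mu+\epsilon h$, with $\mu$ from Lemma 2.3(b). Then $u(A_i)=1/3$, $u(A)=2/3$, and $F_R(u)=0$. An inexact cover has positive slack at $\mu$. Choose $\epsilon>0$ so small that all inexact covers of size at most $sD_s$ have positive slack at $u$, and that $0<u(X)<1$ whenever $\emptyset\ne X\ne\Omega$. An exact cover has slack $\epsilon(\sum_ih(X_i)-nh(X))$ at $u$.

By the claim, the slack of every cover of size at most $sD_s$ is therefore either positive at $u$ or a nonnegative multiple of $F_R$. By Proposition 2.2 and Theorem 2.1, a normalized $v$ sufficiently close to $u$ is an upper probability iff $F_R(v)\ge0$.

In particular, every $F\in\mathcal S$ has $F(u)\ge0$. If $F(u)=0$, then $F$ is nonnegative near $u$ on the half-space $F_R\ge0$, so it is a nonnegative multiple of $F_R$. The other members of $\mathcal S$ remain positive near $u$. We obtain $v$ from $u$ by increasing the single value $u(A)$ slightly. ∎

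It remains to find level relations of large height. Call a zero-one matrix $M$ *admissible* if its kernel is one-dimensional and $\phi^{\mathsf T}M=0$ for some real vector $\phi$ with no zero entry. Let $\operatorname{ht}(M)=\max_i|c_i|$, where $c$ is an integer vector spanning the kernel whose entries have greatest common divisor 1.

**Lemma 2.5:** *An admissible matrix $M$ with $e$ rows and $e'$ columns yields a level relation on $e$ points, with at most $e'+1$ sets and height at least $\operatorname{ht}(M)$.*

**Proof:** Append a zero column to $M$, and append the entry $-\sum_ic_i$ to $c$. The affine dependences among the columns are now exactly the multiples of $c$.

We may assume that $\phi$ has a negative entry. In every row $j$ with $\phi_j<0$, exchange 0 and 1. This preserves affine dependences. With weight $|\phi_j|$ on row $j$, every column now has weight $\sum_{\phi_j<0}|\phi_j|>0$. Hence **R2** holds. It follows that every linear dependence is affine, which gives **R1**. Finally, discard the columns with $c_i=0$. ∎

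The following proposition is proved in the appendix.

**Proposition 2.6:** *For all sufficiently large $s$, there is an admissible square matrix $M$ of order at most $s-3$ with $\operatorname{ht}(M)\ge D_s\,2^{-O(\log^2s\,\log\log s)}$.*

**Theorem 2.7:** *As $s\to\infty$,*

$$D_s\,2^{-O(\log^2s\,\log\log s)}\le B_s\le sD_s .$$

**Proof:** The upper bound follows from Proposition 2.2. For the lower bound, apply Lemma 2.5 to the matrix of Proposition 2.6. Add points that lie in no $S_i$ until $|\Omega|=s$; this preserves **R1** and **R2**. Apply Proposition 2.4 to the slacks of all covers of size less than $2T$. By (3), the resulting $v$ satisfies all these covers. It is not an upper probability, since $F_R(v)<0$. Hence $B_s\ge2T$. ∎

Hadamard's inequality gives $D_s\le(s+1)^{(s+1)/2}2^{-s}$, with equality if there is a Hadamard matrix of order $s+1$. Such matrices exist in every order $2^N$, so (1) and Theorem 2.7 give

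$$\log B_{2^N}=(N-2)2^{N-1}+O(N^2\log N).$$

They also exist in order $2(p+1)$ for every odd prime $p$ [Paley 1933], and $[x-x^{0.525},x]$ contains a prime for all large $x$ [Baker, Harman, and Pintz 2001]. Since $D_s$ is nondecreasing, it follows that $B_s=(\sqrt s/2)^s\,2^{o(s)}$ for general $s$.

## 3 THE LOGIC

We use the logic of [Halpern and Pucella 2001] unchanged. A *basic formula* has the form $\theta_1l(\varphi_1)+\dots+\theta_jl(\varphi_j)\ge\alpha$, with real coefficients and propositional formulas $\varphi_i$. A *formula* is a Boolean combination of basic formulas. The *events* of a formula $f$ are the propositional formulas to which it applies $l$. Its length $|f|$ is its number of symbols, where each coefficient and each primitive proposition counts as one.

A structure consists of a set of states, a truth assignment $\pi(\omega)$ for each state $\omega$, and a nonempty set $\mathcal P$ of probability measures. The measures are defined on an algebra containing the set $[\![\varphi]\!]$ of states satisfying $\varphi$, for every $\varphi$. The term $l(\varphi)$ denotes $\mathcal P^*([\![\varphi]\!])$. A formula is *valid* if it holds in all structures.

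The system $\mathbf{AX}^{up}$ has the following axioms and rule.

**Taut.** Instances of propositional tautologies.

**MP.** Modus ponens.

**Ineq.** Instances of Boolean combinations of linear inequalities that are valid over the reals.

**L1.** $l(\mathit{false})=0$.

**L2.** $l(\mathit{true})=1$.

**L3.** $l(\varphi)\ge0$.

**L4.** $l(\varphi_1)+\dots+l(\varphi_m)-nl(\varphi)\ge k$, provided that every truth assignment satisfies at least $k$ of the $\varphi_i$, and at least $n+k$ of them if it satisfies $\varphi$.

**L5.** $l(\varphi)=l(\psi)$, provided that $\varphi$ and $\psi$ are propositionally equivalent.

The $\varphi_i$ in **L4** may repeat, and the *size* of an instance is $\max(m,n,k)$. A *proof* is a sequence of lines, each of which is an axiom instance or follows from earlier lines by **MP**.

Our lower bound on lines applies to a larger class of systems. A *linear system* consists of **Taut**, **MP**, **Ineq**, and any set of valid formulas of the form $t\ge\alpha$ or $t=\alpha$, where $t$ is a linear combination of terms $l(\varphi)$. We call these formulas its *proper axioms*. Thus $\mathbf{AX}^{up}$ is a linear system whose proper axioms are the instances of **L1**–**L5**.

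## 4 COMPLETENESS WITH BOUNDS

Two changes make the original completeness argument quantitative. Proposition 2.2 lets us work with the events of the given formula, rather than the algebra that they generate. We then discard most axiom instances using Helly's theorem: if finitely many convex subsets of $\mathbb R^j$ have empty intersection, then so do some $j+1$ or fewer of them.

**Theorem 4.1:** *Let $f$ be a valid formula with $N$ primitive propositions, $r$ events, and $a$ basic subformulas, and let $d=\min(2^N,r+1)$. Then $f$ has an $\mathbf{AX}^{up}$ proof in which*

*(a) the only events are those of $f$, true, and false;*

*(b) every instance of* **L4** *has size at most $dD_d$;*

*(c) there are at most $(r+3)2^{a+1}+1$ lines.*

*This proof has $2^{O(|f|)}$ lines and $2^{O(|f|\log|f|)}$ symbols.*

**Proof:** Let $\Psi$ consist of the events of $f$, *true*, and *false*. Treat the terms $l(\varphi)$, for $\varphi\in\Psi$, as real variables. Let $\Gamma$ be the finite set of instances of **L1**–**L5** whose events lie in $\Psi$, with **L4** restricted to size at most $dD_d$.

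We first show that every real solution of $\Gamma$ satisfies $f$. Let $\Omega$ be the set of truth assignments to the primitive propositions of $f$. Let $\mathcal A$ consist of $\Omega$ and the sets defined by the events of $f$. By **L5**, a solution determines a function on $\mathcal A$. By **L1**–**L5**, this function meets the hypotheses of Proposition 2.2. So the solution agrees on the events of $f$ with some structure, and $f$ holds in that structure.

Now consider an assignment of truth values to the basic subformulas that makes $f$ false. The points of $\mathbb R^\Psi$ that realize it form a convex set containing no solution of $\Gamma$. Since $|\Psi|\le r+2$, Helly's theorem gives at most $r+3$ members of $\Gamma$ with no common solution in that set.

Collect these members, over all such assignments, as $g_1,\dots,g_b$, where $b\le(r+3)2^a$. Then

$$g_1\Rightarrow(g_2\Rightarrow\cdots\Rightarrow(g_b\Rightarrow f)\cdots)$$

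is an instance of **Ineq**. Together with the $g_i$ and $b$ applications of **MP**, it gives a proof with $2b+1$ lines.

Each $g_i$ has length $O(|f|dD_d)$, so the proof has $O((b+1)^2|f|dD_d)$ symbols. The last assertion follows because $a,r+1\le|f|$ and $D_d\le d!$. ∎

## 5 LOWER BOUNDS

To apply Proposition 2.4 to proofs, we must describe the sets of a level relation by formulas. Let $\mathcal X$ be a family of subsets of $\Omega$. A *description* of $\mathcal X$ consists of propositional formulas $\chi$ and $\varphi_X$, for $X\in\mathcal X$, with the following property. The tuples of truth values taken by $(\varphi_X)_{X\in\mathcal X}$ at assignments satisfying $\chi$ are exactly the tuples $(1_X(\omega))_{X\in\mathcal X}$, for $\omega\in\Omega$.

If these tuples are exactly the outputs of a Boolean circuit with $O(t)$ gates of bounded fan-in, then there is a description in which $\chi$ has length $O(t)$ and each $\varphi_X$ is a primitive proposition. As in [Tseitin 1968], use one proposition for each input and each gate, and let $\chi$ say that every gate is evaluated correctly.

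Given a description, fix for each state $\omega$ a truth assignment $\pi(\omega)$ to all primitive propositions that satisfies $\chi$ and yields the tuple of $\omega$. Then $[\![\chi]\!]=\Omega$ and $[\![\varphi_X]\!]=X$. Any normalized $v$, whether or not it is an upper probability, now interprets the whole language by $l(\varphi)=v([\![\varphi]\!])$. The *slack* of $t\ge\alpha$ or $t=\alpha$ is $t-\alpha$, viewed as an affine function of $v$.

For a level relation $R$ with $A,A_1,\dots,A_q\in\mathcal X$, let $g_R$ be $\bigwedge_i\,(3l(\varphi_{A_i})\le1)$. For a formula $g$, let $f[g]$ be

$$\big(l(\neg\chi)\le0\ \wedge\ g\big)\ \Rightarrow\ 3l(\varphi_A)\le2 .$$

When $\chi$ is *true*, we omit the first conjunct. All our hard formulas have this shape, and their coefficients are integers of absolute value at most 3.

**Lemma 5.1:** *Let $\mathcal R$ be a nonempty finite set of level relations on the same set $J$, and fix a description of a family containing $A$ and all their sets $A_i$. Let $g$ be propositionally equivalent to $\bigvee_{R\in\mathcal R}g_R$. Then $f[g]$ is valid. For each $R\in\mathcal R$, every proof of $f[g]$ in a linear system contains a proper axiom whose slack is a nonzero multiple of $F_R$. In $\mathbf{AX}^{up}$, this axiom is an instance of* **L4** *with $m$ at least twice the height of $R$.*

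**Proof:** Suppose that a structure satisfies $l(\neg\chi)\le0$ and $g_R$. Identity (2) holds for the truth values of $\varphi_A$ and the $\varphi_{A_i}$ wherever $\chi$ holds. So every $\mu\in\mathcal P$ satisfies

$$T\mu([\![\varphi_A]\!])=\sum_i|c_i|\,\mu([\![\varphi_{A_i}]\!])\le 2T/3 .$$

This proves validity.

Given a proof and $R\in\mathcal R$, let $\mathcal S$ consist of the slacks of the proper axioms in the proof, together with their negatives in the case of equations. Since these axioms are valid, Proposition 2.4 applies. The resulting $v$ makes $f[g]$ false. It makes all instances of **Taut** and **Ineq** true, and **MP** preserves truth. So it falsifies a proper axiom in the proof, whose slack must then be a nonzero multiple of $F_R$.

The slack of an instance of **L1**, **L2**, **L3**, or **L5** depends on at most one coordinate, whereas $F_R$ depends on at least three. The last assertion therefore follows from (3). ∎

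For the bound on lines, we need a short formula that involves many level relations. We use a ring of diamonds. Diamond-shaped formulas are a familiar obstacle for decision procedures that cannot introduce new atomic constraints [Strichman, Seshia, and Bryant 2002; Bjørner, Dutertre, and de Moura 2008]. Here neither new constraints nor new events help.

**Theorem 5.2:** *There is a constant $\delta>0$ such that, for all sufficiently large $L$, some valid formula of length at most $L$ has no proof with fewer than $2^{\delta L}$ lines in any linear system.*

**Proof:** Let $t\ge2$, and let $J$ consist of points $x_j,y_{j,0},y_{j,1}$, with $j$ taken modulo $t$. For $\beta\in\{0,1\}^t$, define $R_\beta$ by giving, for each $j$, coefficient $+1$ to $\{x_j,y_{j,\beta_j}\}$ and coefficient $-1$ to $\{y_{j,\beta_j},x_{j+1}\}$. These sets are the edges of an even cycle, so **R1** holds. They all have two elements, so **R2** holds.

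The sets that $R_\beta$ determines in $\Omega$ are $A$ and the $A_{j,\beta_j},A'_{j,\beta_j}$, where

$$A_{j,b}=\{x_j,y_{j,b},z_+\},\qquad A'_{j,b}=\Omega\setminus\{y_{j,b},x_{j+1},z_+,z_0\}.$$

Encode the states by $\lceil\log(3t+3)\rceil$ bits, assigning unused codes to $z_0$. A decoder with $O(t)$ gates computes the indicators of all the states. Each of $A,A_{j,b},A'_{j,b}$ has at most four elements or omits at most four, so it needs only $O(1)$ further gates. We thus have a description of length $O(t)$. Let

$$g=\bigwedge_j\ \bigvee_{b\in\{0,1\}}\big(3l(\varphi_{A_{j,b}})\le1\ \wedge\ 3l(\varphi_{A'_{j,b}})\le1\big).$$

By distributivity, $g$ is equivalent to $\bigvee_\beta g_{R_\beta}$. No two of the $2^t$ functions $F_{R_\beta}$ are proportional, since they depend on different sets of coordinates. By Lemma 5.1, $f[g]$ is valid, and each of its proofs contains at least $2^t$ proper axioms. Its length is $O(t)$. ∎

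For the bound on symbols, we need one level relation with a short description and a very large height. As in [Håstad 1994], the large numbers come from Sylvester's Hadamard matrices.

**Theorem 5.3:** *There is a constant $\delta>0$ such that, for all sufficiently large $L$, some valid formula of length at most $L$ has the following property: each of its $\mathbf{AX}^{up}$ proofs contains an instance of* **L4** *with $m\ge2^{\delta L\log L}$, and so has at least that many symbols.*

**Proof:** Let $t\ge2$ be a power of 2. For $0\le i,j<t$, let $\langle i,j\rangle$ be the inner product modulo 2 of the binary expansions of $i$ and $j$, and let $H_{ji}=(-1)^{\langle i,j\rangle}$. Then $H^2=tI$. Write $H=H^+-H^-$, with $H^+$ and $H^-$ zero-one matrices.

Take unknown vectors $x,x',y,y'$ indexed by $0,\dots,t-1$, and one more unknown $x_t$. For $0\le j<t$, impose the equations

$$x_j+x'_j=0,\qquad (H^+x+H^-x')_j+y_j=0,$$
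$$y_j+y'_j=0,\qquad (H^+y+H^-y')_j+x_{j+1}=0 .$$

They are equivalent to $x'=-x$, $y=-Hx$, $y'=-y$, and $x_{j+1}=tx_j$ for all $j$. So the solution space is one-dimensional, and every nonzero integer solution has $|x_t|\ge t^t$.

Let $M$ be the coefficient matrix with every row written twice. It is admissible, with $\phi$ equal to $+1$ on the first copies and $-1$ on the second. Lemma 2.5 gives a level relation $R$ of height at least $t^t$.

Encode a state by the $\log t$ bits of $j$ and four selector bits. The selector chooses among the eight rows with index $j$ and the three new states, with unused values assigned to $z_0$. From $j$, the $t$ equality tests $i=j$ and the $t$ parities $\langle i,j\rangle$ can all be computed with $O(t)$ gates: process one bit of $j$ at a time, doubling both lists at each step. Membership in $A$ or in any given $A_i$ depends only on the selector and a bounded number of these values.

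Hence there is a description of length $O(t)$, and $f[g_R]$ has length $O(t)$. By Lemma 5.1, each of its proofs contains an instance of **L4** with $m\ge2t^t$. Take $t$ to be the largest power of 2 for which the length is at most $L$. ∎

Finally, the cover size in Theorem 4.1(b) is optimal up to a factor quasi-polynomial in $d$. This holds both for the number of events and, on taking $d=2^N$, for the number of primitive propositions.

**Theorem 5.4:** *For all sufficiently large $d$, there is a valid formula with at most $d-1$ events and at most $\lceil\log d\rceil$ primitive propositions, each of whose $\mathbf{AX}^{up}$ proofs contains an instance of* **L4** *of size at least $D_d\,2^{-O(\log^2d\,\log\log d)}$.*

**Proof:** Proposition 2.6 and Lemma 2.5 give a level relation $R$ of at least this height, with $|\Omega|\le d$ and $q\le d-2$. Map the truth assignments to $\lceil\log d\rceil$ propositions onto $\Omega$. Let $\varphi_X$ define the preimage of $X$, and let $\chi$ be *true*. Then $f[g_R]$ has $q+1$ events, and Lemma 5.1 applies. ∎

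## 6 CONCLUSION

We have shown that valid formulas of length $L$ require, in the worst case, $2^{\Theta(L)}$ lines and $2^{\Theta(L\log L)}$ symbols in $\mathbf{AX}^{up}$. We have also located the constants $B_s$ within a quasi-polynomial factor of $D_s$. We do not know the best constants in the two exponents, or whether the quasi-polynomial factor can be made polynomial.

The formulas of Theorem 5.2 give a proof-theoretic reason to consider the richer language of expectations [Halpern and Pucella 2007]. The sum $1_{A_{j,b}}+1_{A'_{j,b}}$ does not depend on $b$. A proof that can mention its upper expectation can therefore deal with each diamond separately. This sum takes the value 2, so it is not an event, and Theorem 5.2 shows that in a linear system no choice of events can take its place.

## APPENDIX: PROOF OF PROPOSITION 2.6

A large determinant does not by itself give a large height, because the minors in Cramer's rule may have a large common divisor. We perturb a matrix of maximal determinant so as to make that divisor small.

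The method of adding columns one at a time, while preventing a second drop in rank at each prime, is taken from Nguyen and Wood [2022]. Like them, we use Odlyzko's bound. Suppose that the coordinates of $x\in\mathbb F_p^d$ are independent and that each takes any given value with probability at most $\rho$. Then $x$ lies in a given subspace of codimension $r$ with probability at most $\rho^r$. This holds because, on the subspace, some $r$ coordinates are determined by the others.

**Lemma A.1:** *For all sufficiently large $d$, there is a $d\times(d+1)$ matrix of nonnegative integers, of rank $d$, such that*

*(a) every nonzero integer vector in its kernel has an entry of absolute value at least $D_d\,2^{-O(\log^2d)}$;*

*(b) the entries of column $i$ are less than $2^{b_i}$, for integers $b_i\ge1$ with $\sum_i(b_i-1)=O(\log d\,\log\log d)$.*

**Proof:** Start with a $d\times d$ zero-one matrix of determinant $D_d$, and replace its columns from left to right. We maintain two conditions: the matrix is nonsingular, and after step $i$ its first $i$ columns have rank at least $i-1$ modulo every prime. All entries will be less than $64d$. So, for large $d$, the determinant always has absolute value at most $(64d^2)^d\le2^{d^2}$, and has at most $d^2$ prime divisors.

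At step $i$, let $r=d+2-i\ge2$. Call a prime $p$ *critical* if the first $i-1$ columns have rank $i-2$ modulo $p$. Their span $V_p$ then has codimension $r$. A critical prime divides the current determinant, so there are at most $d^2$ of them. To maintain the rank condition, it suffices that the new column $x$ avoid $V_p$ for every critical $p$. The new determinant is $w\cdot x$, where $w$ is the vector of cofactors. The column being replaced is still a zero-one vector.

*Case 1: $r\ge24\ln d$.* Let $Z$ be the maximum of $|w\cdot x|$ over zero-one vectors $x$. It is at least the current absolute determinant. Changing the sign of $w$ if necessary, we may assume that $Z$ is the sum of the positive entries of $w$. Then $\|w\|_1\le2Z$.

Take the indicator vector of these positive entries, and flip each coordinate independently with probability $\alpha=3\ln d/r\le1/8$. The result $x$ lies in some critical $V_p$ with probability at most $d^2(1-\alpha)^r\le1/d$. The loss $Z-w\cdot x$ is nonnegative and has mean at most $2\alpha Z$, so it exceeds $4\alpha Z$ with probability at most $1/2$. Hence some $x$ avoids all critical $V_p$ and has

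$$w\cdot x\ge(1-4\alpha)Z\ge\exp(-8\alpha)Z .$$

*Case 2: $r<24\ln d$.* Let $K=\lceil64d^{2/r}\rceil\le64d$, and choose $x$ uniformly from $\{0,\dots,K-1\}^d$. A coordinate takes a given residue modulo $p$ with probability at most $1/K$ if $p\ge K$, and at most $1/p+1/K$ otherwise. So $x$ lies in some critical $V_p$ with probability at most

$$d^2K^{-r}+\sum_{j=2}^{K-1}\Big(\frac1j+\frac1K\Big)^2\le64^{-2}+0.65+\frac{2\ln K+1}{K}<0.8 .$$

Conditioning on all coordinates except one where $|w_j|$ is largest shows that $|w\cdot x|<\|w\|_\infty/2$ with probability at most $1/K\le1/64$. The current absolute determinant is at most $d\|w\|_\infty$. Hence some $x$ avoids all critical $V_p$ and reduces the absolute determinant by a factor of at most $2d$.

After $d$ steps we have a matrix $C$ with

$$\Delta=|\det C|\ \ge\ D_d\exp\Big(-24\ln d\sum_{r=2}^{d+1}\frac1r\Big)(2d)^{-24\ln d}=D_d\,2^{-O(\log^2d)} .$$

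Since $C$ has rank at least $d-1$ modulo every prime, the group $\mathbb Z^d/C\mathbb Z^d$ is cyclic. Let $\eta:\mathbb Z^d\to\mathbb Z/\Delta\mathbb Z$ be a surjective homomorphism with kernel $C\mathbb Z^d$.

Choose the last column $x$ uniformly from $\{0,\dots,d^2-1\}^d$. For each prime $p\mid\Delta$, the image of some unit vector is not divisible by $p$. So a prime power $p^a\mid\Delta$ divides $\eta(x)$ with probability at most $p^{-a}+d^{-2}$. Summing over prime powers gives

$$\mathbb E\log\gcd(\eta(x),\Delta)\le\sum_{p\mid\Delta}\frac{\log p}{p-1}+\frac{\log\Delta}{d^2}\le\sum_{j=2}^{d^2+1}\frac{\log j}{j-1}+1=O(\log^2d).$$

We may therefore fix $x$ so that $\eta(x)$ has order at least $\Delta\,2^{-O(\log^2d)}$. The last entry of a nonzero integer kernel vector of $(C\ x)$ is a nonzero multiple of this order. This proves (a).

The columns from Case 1 have $b_i=1$. The others contribute at most

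$$O(\log d)+\sum_{2\le r<24\ln d}\Big(7+\frac{2\log d}{r}\Big)=O(\log d\,\log\log d),$$

which proves (b). ∎

**Proof of Proposition 2.6:** We remove large entries by the following operation. Write a column as $a+2a'$, where $a$ is a zero-one vector, and let $M_0$ consist of the other columns. To *split* the column is to replace the matrix $(M_0\ \ a+2a')$ by

$$\begin{pmatrix}M_0&a&a'&0&0\\0&1&0&1&0\\0&1&0&0&1\\0&0&1&1&1\end{pmatrix}.$$

Direct substitution shows that $(y,x)\mapsto(y,x,2x,-x,-x)$ is a bijection between the old and new kernels. Likewise, $\phi\mapsto(\phi,\gamma,\gamma,-\gamma)$, with $\gamma=\phi\cdot a'$, is a bijection between the left kernels. A column with entries below $2^b$ is replaced by zero-one columns after at most $b-1$ splits. Rows are split by the transposed operation.

Start with the matrix of Lemma A.1, and split columns until all entries are 0 or 1. The result is an $e\times(e+1)$ matrix with $e=d+O(\log d\,\log\log d)$.

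Next append the sum of all the rows, which serves as a checksum in the manner of [Berger 1961]. The kernel is unchanged, and $(1,\dots,1,-1)$ lies in the left kernel. Reduce the new row to zero-one rows by $O(\log e)$ splits. Each split extends this left kernel vector by entries $2x,-x,-x$ with $x\ne0$, so it continues to have no zero entry.

The final matrix $M$ is therefore square and admissible, and has order $d+O(\log d\,\log\log d)$. Every nonzero integer vector in its kernel restricts to one for the matrix of Lemma A.1. Hence $\operatorname{ht}(M)\ge D_d\,2^{-O(\log^2d)}$.

Take $d=s-\lceil c_0\log s\,\log\log s\rceil$, with the constant $c_0$ large enough that $M$ has order at most $s-3$. By (1), $D_d\ge D_s\,s^{-(s-d)}$, and the stated bound follows. ∎
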